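\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newcommand\cP{\mathcal{P}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\cX{\mathcal{X}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\KL{\mathrm{KL}}
\newcommand\Test{\mathrm{Test}}
\newcommand\clip{\mathrm{clip}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\title{A Chernoff Bound for Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Gaussian mechanism for adaptively chosen statistical queries generalizes with a failure probability that is exponentially small in the size of the dataset. If it is run on $n$ independent records with concentrated privacy parameter $\rho$, then with probability $1-\beta$ the posterior distribution on datasets is within relative entropy $(\sqrt{\rho n}+\sqrt{\log(1/\beta)})^2$ of the prior. Moreover, every query chosen from the transcript obeys Hoeffding's inequality, shifted by $\sqrt{\rho/2}$. For this mechanism, that is the Chernoff-like transfer theorem sought by Jung et al. It cannot be deduced from privacy: we show that it fails for non-linear queries, although the privacy guarantee is unchanged.

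The same method determines how the sample complexity of adaptive data analysis depends on the confidence level. We answer $k$ adaptive queries to accuracy $\alpha$, with failure probability $\beta$, from $\widetilde O(\sqrt k/\alpha+1/\alpha^2)+O(\log(1/\beta)/\alpha^2)$ samples. The first term does not depend on $\beta$, and the second is the cost of a single non-adaptive query. At constant accuracy the sample complexity is $\Theta(\sqrt k+\log(1/\beta))$, whereas earlier bounds grew at least as $\sqrt{k\log(1/\beta)}$. In particular, $n$ samples support $\Omega(n^2)$ adaptive queries even if $\Omega(n)$ arbitrary bits about the data leak to the analyst.
\end{abstract}

\section{Introduction}
When a question is fixed before the data are collected, confidence is cheap. The average of a bounded function over $n$ independent records misses its mean by $\alpha$ with probability at most $2e^{-2n\alpha^2}$. This exponential decay is what allows a statistician to correct for many comparisons, or for a few informal looks at the data, by a union bound.

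When each of $k$ questions may depend on the earlier answers, there is a simple way to keep the exponential decay: round the empirical answers, and take a union bound over all transcripts \citep{DFHPRRb}. But like sample splitting, this baseline needs a dataset whose size is linear in $k$.

The connection to differential privacy \citep{DFHPRRa,BNSSSU} reduces the dependence to $\sqrt k$, which is optimal \citep{HU,SU15}. In exchange it gives up the exponential decay. A \emph{transfer theorem} turns $(\epsilon,\delta)$-differential privacy into a guarantee whose failure probability $\beta$ exceeds $\delta$, and answering $k$ queries privately takes about $\sqrt{k\log(1/\delta)}$ records \citep{SU16}. The cost of confidence is therefore \emph{multiplied} by the cost of adaptivity. With $k\approx n^2$ queries the guaranteed failure probability is a constant, and with $\beta=e^{-\Omega(n)}$ one is back at the baseline $k\approx n$. Jung, Ligett, Neel, Roth, Sharifi-Malvajerdi and Shenfeld \citep{JLNRSS} recast the transfer theorem as a statement about the posterior distribution on datasets. They closed by asking whether its Markov-like tradeoffs could be made Chernoff-like, as they can be for pure differential privacy.

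In this paper we show that the two costs \emph{add} (Table \ref{tab}). We prove the following.
\begin{enumerate}
\item \emph{A Chernoff-like transfer theorem} (Theorem \ref{thm:gauss}). Suppose the Gaussian mechanism answers $k$ adaptive linear queries on $S\sim\cP^n$ with noise variance $\sigma^2$, and let $\rho=k/(2n^2\sigma^2)$. Then any query $q$ chosen from the transcript satisfies
\[
\Pr\Big[q(S)-q(\cP)\ge\sqrt{\rho/2}+t\Big]\le e^{-2nt^2}\qquad\text{for all }t\ge0 .
\]
Similar bounds hold for the posterior, and for arbitrary adaptively chosen hypothesis tests.
\item \emph{The optimal dependence on confidence} (Theorems \ref{thm:bounded} and \ref{thm:optimal}). Adding bounded noise gives accuracy $\alpha$ from $O((\sqrt k+\log(1/\beta))/\alpha^2)$ samples. A second efficient mechanism needs only $\widetilde O(\sqrt k/\alpha+1/\alpha^2)+O(\log(1/\beta)/\alpha^2)$ samples. This is optimal up to logarithmic factors in $k/\alpha$.
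\item \emph{Resilience to leaks} (Corollary \ref{cor:leak}). If the analyst also learns $b$ arbitrary bits about the data, at any time, then $O(b/\alpha^2)$ further samples restore these guarantees.
\item \emph{Linearity is essential} (Theorem \ref{thm:nonlinear}). If the Gaussian mechanism accepts general low sensitivity queries, an analyst can reconstruct the entire dataset with probability $e^{-O(\log^2 n/\rho)}$. So no theorem whose only hypothesis is a privacy guarantee can imply the first result.
\end{enumerate}
The gain is visible at ordinary confidence levels too. Jung et al.\ ask how many queries the Gaussian mechanism can answer with $\alpha=0.1$ and $\beta=0.05$. At $n=10^5$ their Theorem 4.3 certifies fewer than $200$, and Corollary \ref{cor:concrete} below certifies $25{,}000$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Method & Samples for $k$ queries & Queries when $\beta=e^{-cn}$\\
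\hline
Rounding \citep{DFHPRRb} & $k+\log(1/\beta)$ & $n$\\
Approximate privacy \citep{BNSSSU,JLNRSS,DK} & $\sqrt{k\log(1/\beta)}$ or more & at most $n$\\
Theorem \ref{thm:bounded} (optimal) & $\sqrt k+\log(1/\beta)$ & $n^2$\\
\hline
\end{tabular}
\caption{Guarantees at constant accuracy over an unrestricted domain, up to constant factors.}
\label{tab}
\end{table}

\subsection{Proof Techniques}
\paragraph{Prior Work}
Dwork et al.\ \citep{DFHPRRa} bound the moments of the empirical value of a query. Bassily et al.\ \citep{BNSSSU} amplify a bound on its expectation by the monitor argument. Jung et al.\ \citep{JLNRSS} bound its posterior mean. All three use the mechanism only through the effect of changing a single record. That information cannot exclude a rare event on which all the records are exposed together, and a failure probability of order $\delta/\epsilon$ is unavoidable for general $(\epsilon,\delta)$-private mechanisms \citep{BNSSSU}. For the Gaussian mechanism this leads to tail bounds no better than $e^{-O(\alpha^2/\rho)}$, however large $n$ is.

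\paragraph{Our Approach}
A mechanism that answers linear queries can be run on a \emph{weighted} dataset, even one with negative weights. Imagine discarding some of the records at random and scaling up the others, so that every query keeps its value in expectation. Because the perturbation is unbiased, its first-order effect on the log-likelihood of any fixed transcript averages to zero. We pay only for its variance. Discarding $m$ records in this way costs about $\rho m$, whereas group privacy would charge $\rho m^2$.

So the likelihood of the real interaction is bounded, transcript by transcript, in terms of an imaginary interaction that never sees many of the records. Since the comparison is pointwise, there is no exceptional event of probability $\delta$, and the adaptivity of the analyst plays no role. One application of a generalized H\"older inequality then proves the theorem for the Gaussian mechanism. A variant, in which we also insert imaginary records, gives a multiplicative Chernoff bound for a larger class of mechanisms. This is what we need to reach the optimal dependence on $\alpha$.

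\subsection{Further Related Work}
Bun and Steinke \citep{BS} showed that $\rho$-zCDP bounds the mutual information between an i.i.d.\ dataset and the transcript by $\rho n$. Mutual information controls bias \citep{RZ}, but gives only Markov-like tails. Theorem \ref{thm:gauss} is an exponential tail bound around the same quantity. Tail bounds of this strength were known for pure differential privacy \citep{DFHPRRb,BNSSSU,JLNRSS}, which does not give the $\sqrt k$ rate. Rogers et al.\ \citep{RRST} bounded the max-information of approximately private mechanisms. They also used error-correcting codes to show that a short leak can destroy such bounds; Theorem \ref{thm:nonlinear} iterates their idea. Refinements and alternatives to the transfer theorem appear in \citep{DK,SL,SNJ,Blanc}. In particular, Dagan and Kur \citep{DK} used bounded noise to avoid paying for the largest of $k$ noise variables.

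The best known dependence on $k$ and $\alpha$ is the recent bound $\widetilde O(\sqrt k/\alpha+1/\alpha^2)$ of Gribelyuk et al.\ \citep{GLLMWYZ}. The idea of reweighting the sample to cancel its bias, with a bounded number of corrections, is theirs, and Section \ref{sec:optimal} uses it. Their analysis goes through advanced composition for approximate privacy. Our contribution there is the dependence on $\beta$. To our knowledge, in every earlier $\sqrt k$-type bound the $\sqrt k$ term is multiplied by a growing function of $1/\beta$. The lower bounds we compare against are $\Omega(\sqrt k/\alpha)$ in general \citep{SU15}, and $\Omega(\sqrt k/\alpha^2)$ for mechanisms that are also sample accurate \citep{NSSSU}; see the account in \citep{LT}.

Several of our tools have precedents. Lemma \ref{lem:norm} bounds Sibson's mutual information, and the passage from such a bound to a tail bound by H\"older's inequality is due to Esposito, Gastpar and Issa \citep{EGI}. Smoothing a function and then applying a tensorizing inequality is the pattern of the strong converses of Liu, van Handel and Verd\'u \citep{LvHV}. The first half of Lemma \ref{lem:moments} follows the moment method of \citep{DFHPRRa}. Paying only for the tests that trigger an update is the sparse vector technique \citep{DNRRV,HR}.

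\section{Preliminaries}
Let $\cP$ be a distribution on a domain $\cX$, and let $S=(S_1,\dots,S_n)\sim\cP^n$. We take $\cX$ to be finite; no bound depends on its size. Logarithms are natural, $x_+=\max\{x,0\}$, and $C$ denotes an absolute constant that may change from line to line.

A \emph{linear} (or \emph{statistical}) query is a function $q:\cX\to[0,1]$. For any real function $q$ on $\cX$ we write $q(S)=\frac1n\sum_iq(S_i)$ and $q(\cP)=\E_{x\sim\cP}\,q(x)$. For a signed measure $\mu$ on $\cX$ we write $\mu[q]=\sum_x\mu(x)q(x)$. We identify $S$ with $\sum_i\delta_{S_i}$ when convenient, so that $q(S)=S[q]/n$. A function $q:\cX^n\to\R$ is \emph{$(1/n)$-sensitive} if changing one record changes it by at most $1/n$. Its mean under a distribution $\cQ$ on datasets is written $q(\cQ)$.

An analyst sends queries $q_1,\dots,q_k$ to a mechanism that holds $S$, and sees the answer $a_j$ before choosing $q_{j+1}$. The analyst's coins are independent of everything else. We fix them, and so assume that the analyst is deterministic. The queries are then determined by the answers, and we call the sequence of answers the \emph{transcript} $\Pi$. We write $L_\pi(S)$ for the density of $\Pi$ at $\pi$ given $S$, and $p(\pi)=\E_SL_\pi(S)$. The \emph{posterior} $\cQ_\pi$ has density $L_\pi/p(\pi)$ with respect to $\cP^n$.

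\begin{definition}
A mechanism is \emph{$(\alpha,\beta)$-accurate} for $k$ queries if $\Pr[\max_j|a_j-q_j(\cP)|>\alpha]\le\beta$ for every $\cP$ and every analyst. It is \emph{sample accurate} if the same holds with $q_j(S)$ in place of $q_j(\cP)$.
\end{definition}

The \emph{Gaussian mechanism} answers $a_j\sim\mathcal N(q_j(S),\sigma^2)$. It is $\rho$-zCDP for $\rho=k/(2n^2\sigma^2)$ \citep{BS}, although we will not use this fact. We do use the following standard inequalities.

\begin{fact}[Finner \citep{Finner}]\label{fact:finner}
For each $J\subseteq[n]$ let $f_J\ge0$ be a function of $(S_i)_{i\in J}$, and let $c_J\ge0$. If $\sum_{J\ni i}c_J=1$ for every $i$, then $\E\prod_Jf_J^{c_J}\le\prod_J(\E f_J)^{c_J}$.
\end{fact}

\begin{fact}[Hoeffding \citep{Hoeffding}, McDiarmid \citep{McD}]\label{fact:hoeffding}
If $Z$ is the sum of $\ell$ draws from a population in $[0,1]$, with or without replacement, then $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2\ell/8}$ for all $\lambda\in\R$. If $q$ is $(1/n)$-sensitive, then $\E e^{\lambda(q(S)-q(\cP^n))}\le e^{\lambda^2/8n}$, and hence $\Pr[q(S)-q(\cP^n)\ge\alpha]\le e^{-2n\alpha^2}$.
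\end{fact}

\section{Chernoff-Like Transfer Theorems}
\subsection{A Transfer Theorem for the Gaussian Mechanism}
For a transcript $\pi$ with queries $q_1,\dots,q_k$, define
\[
V_\pi(S)=\frac1{2n^2\sigma^2}\sum_{j=1}^k\sum_{i=1}^n\big(q_j(S_i)-q_j(\cP)\big)^2 .
\]
Note that $V_\pi(S)\le\rho n$ always.

\begin{theorem}[Transfer Theorem for the Gaussian Mechanism]\label{thm:gauss}
Let the Gaussian mechanism answer $k$ adaptively chosen linear queries, and let $\rho=k/(2n^2\sigma^2)$.
\begin{enumerate}
\item For every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\sqrt{\KL(\cQ_\Pi\,\|\,\cP^n)}\le\sqrt{\rho n}+\sqrt{\log(1/\beta)} .
\]
On this event, every $(1/n)$-sensitive $q$ satisfies $|q(\cQ_\Pi)-q(\cP^n)|\le\sqrt{\rho/2}+\sqrt{\log(1/\beta)/2n}$.
\item Let $R\ge T>0$. For each $\pi$, let $A_\pi\subseteq\cX^n$ be a set with $\cP^n(A_\pi)\le e^{-R}$ on which $V_\pi\le T$. Then
\[
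\Pr[S\in A_\Pi]\le\exp\big(-(\sqrt R-\sqrt T)^2\big).
\]
\item If $q$ is a $(1/n)$-sensitive query chosen as a function of $\Pi$, then for all $t\ge0$,
\[
\Pr\big[q(S)-q(\cP^n)\ge\sqrt{\rho/2}+t\big]\le e^{-2nt^2}.
\]
\end{enumerate}
\end{theorem}

In the language of \citep{JLNRSS}, the first part says that the interaction is $(\sqrt{\rho/2}+t,\,e^{-2nt^2})$-posterior sensitive. The second part is a correction for $p$-values. Any test of the null hypothesis $\cP$, however it was selected, has level $\beta$ if it is run at nominal level $\exp(-(\sqrt{\rho n}+\sqrt{\log(1/\beta)})^2)$.

All three parts come from one lemma, which formalizes the comparison with a mechanism that sees only a $1/r$ fraction of the records. Here $\|f\|_r=(\E_{S\sim\cP^n}|f(S)|^r)^{1/r}$.

\begin{lemma}[Thinning Lemma]\label{lem:norm}
For every $r>1$ there is a probability density $p_r$ on transcripts such that, for every $\pi$,
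\[
\big\|L_\pi\,e^{-(r-1)V_\pi}\big\|_r\le p_r(\pi).
\]
\end{lemma}
\begin{proof}
For any signed measure $\mu$, put
\[
L_\pi(\mu)=\prod_{j=1}^k\frac1{\sqrt{2\pi}\,\sigma}\exp\left(-\frac{(a_j-\mu[q_j]/n)^2}{2\sigma^2}\right).
\]
This extends the likelihood $L_\pi(S)$. Since $q_j$ depends only on $a_1,\dots,a_{j-1}$, it is a probability density on transcripts for each fixed $\mu$.

Let $J\subseteq[n]$ contain each index independently with probability $1/r$. Write $\omega_J$ for the probability of the set $J$, and define
\[
\mu_J=n\cP+r\sum_{i\in J}(\delta_{S_i}-\cP).
\]
Fix $S$ and $\pi$. Over the choice of $J$, the number $\mu_J[q_j]$ has mean $S[q_j]$ and variance $(r-1)\sum_i(q_j(S_i)-q_j(\cP))^2$. As $\log L_\pi$ is quadratic,
\[
\sum_J\omega_J\log L_\pi(\mu_J)=\log L_\pi(S)-(r-1)V_\pi(S).
\]
Now keep $\pi$ fixed and let $S\sim\cP^n$. The function $L_\pi(\mu_J)$ depends only on the records in $J$, and $\sum_{J\ni i}r\omega_J=1$ for every $i$. So
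\[
\big\|L_\pi e^{-(r-1)V_\pi}\big\|_r
=\Big(\E_S\prod_JL_\pi(\mu_J)^{r\omega_J}\Big)^{1/r}
\overset{(1)}\le\prod_J\big(\E_SL_\pi(\mu_J)\big)^{\omega_J}
\overset{(2)}\le\sum_J\omega_J\,\E_SL_\pi(\mu_J).
\]
Here (1) is Fact \ref{fact:finner}, and (2) is the inequality of arithmetic and geometric means. The right side is a mixture of probability densities, and we take it as $p_r(\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
For the first part, relative entropy is at most the R\'enyi divergence of order $r$. By the lemma and the bound $V_\pi\le\rho n$,
\[
\KL(\cQ_\pi\|\cP^n)\le\frac r{r-1}\log\frac{\|L_\pi\|_r}{p(\pi)}\le r\rho n+\frac r{r-1}\log\frac{p_r(\pi)}{p(\pi)}.
\]
The ratio $p_r(\Pi)/p(\Pi)$ has mean $1$, so it is at most $1/\beta$ with probability at least $1-\beta$. The choice $r=1+\sqrt{\log(1/\beta)/(\rho n)}$ gives the bound on relative entropy. Next, the variational formula for relative entropy and Fact \ref{fact:hoeffding} give
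\[
\lambda\big(q(\cQ_\pi)-q(\cP^n)\big)\le\KL(\cQ_\pi\|\cP^n)+\frac{\lambda^2}{8n}\qquad\text{for all }\lambda\in\R.
\]
Hence $|q(\cQ_\pi)-q(\cP^n)|\le\sqrt{\KL(\cQ_\pi\|\cP^n)/2n}$.

For the second part we may assume $R>T$. By H\"older's inequality and the lemma,
\[
\Pr[S\in A_\Pi]=\int\E_S\big[L_\pi(S)\mathbf 1_{A_\pi}(S)\big]\,d\pi
\le e^{(r-1)T}\int p_r(\pi)\,\cP^n(A_\pi)^{1-1/r}\,d\pi\le e^{(r-1)T-(1-1/r)R}.
\]
Take $r=\sqrt{R/T}$.

The third part is the second with $T=\rho n$ and, by Fact \ref{fact:hoeffding}, $R=2n(\sqrt{\rho/2}+t)^2$.
\end{proof}

\begin{remark}
The range of the queries entered only through the bound $V_\pi\le\rho n$. So the theorem also covers averages of vectors with Gaussian noise calibrated to their $\ell_2$ sensitivity. An example is the whole trajectory of full-batch noisy gradient descent with clipped gradients, for any loss function.
\end{remark}

\subsection{A Transfer Theorem for Smooth Mechanisms}
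To obtain optimal sample complexity we need other kinds of noise, and a bound with relative error. We first isolate the property of the Gaussian mechanism that we used.

Call a finitely supported random signed measure $\Delta$ \emph{$v$-subgaussian} if $\E e^{\lambda\Delta[q]}\le e^{\lambda^2v/2}$ for every linear query $q$ and every $\lambda\in\R$. This implies that $\Delta[q]$ has mean zero and variance at most $v$.

\begin{definition}\label{def:smooth}
Consider an interaction whose likelihood $L_\pi(S)$ does not depend on the order of the records. It is \emph{$\rho$-smooth} if for every $v>0$ there is a family of probability densities $\pi\mapsto L^v_\pi(\mu)$, indexed by signed measures $\mu$, such that
\[
\log L_\pi(S)\le\E_\Delta\log L^v_\pi(S+\Delta)+\rho v+1
\]
for every $\pi$, every $S$ and every $v$-subgaussian $\Delta$.
\end{definition}
The Gaussian mechanism is $\rho$-smooth with $L^v=L$. Note that the law of $\Delta$ may be chosen after $\pi$ and $S$ are fixed.

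\begin{theorem}[Transfer Theorem for Smooth Mechanisms]\label{thm:smooth}
Let $q$ be a linear query chosen as a function of the transcript of a $\rho$-smooth interaction, and let $\beta\in(0,1)$.
\begin{enumerate}
\item With probability at least $1-\beta$, \ $|q(S)-q(\cP)|\le C\big(\sqrt\rho+\sqrt{\log(2/\beta)/n}\big)$.
\item Let $\epsilon,\gamma\in(0,1/2]$, and suppose that
\[
\rho\le\frac{\epsilon^2}{144\log(1/\gamma)}\qquad\text{and}\qquad n\ge\frac{C\log(1/(\gamma\beta))}{\epsilon\gamma}.
\]
Then with probability at least $1-\beta$, \ $|q(S)-q(\cP)|\le\epsilon\,q(S)+\gamma$.
\end{enumerate}
\end{theorem}

The condition on $\rho$ in the second part does not involve $\beta$. An argument through approximate privacy would put $\log(1/(\gamma\beta))$ in its denominator. We prove the theorem from two moment bounds. For the upper tail we delete $m$ records, and let $\ell$ of them stand in for the rest. For the lower tail we insert $m$ records on which $q$ is large, and cancel them in expectation with $\ell$ records of negative weight.

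\begin{lemma}\label{lem:moments}
Let $q:\cX\to(0,1]$ be chosen as a function of the transcript of a $\rho$-smooth interaction. For integers $1\le\ell\le m\le n$, put $\Lambda=\exp(1+\rho m^2/2\ell)$. Then
\[
\E\left[\frac{(q(S)-m/n)_+^m}{q(\cP)^{m-\ell}}\right]\le\Lambda
\qquad\text{and}\qquad
\E\left[\frac{q(\cP)^{m+\ell}}{(q(S)+m/n)^m}\right]\le\Lambda .
\]
\end{lemma}
\begin{proof}
Let $v=m^2/2\ell$. Fix $\pi$, and with it $q$. By Jensen's inequality, every $v$-subgaussian $\Delta$ satisfies
\begin{equation}\label{eq:dom}
L_\pi(S)\le\Lambda\,\E_\Delta L^v_\pi(S+\Delta).
\end{equation}

\emph{Deletion.} Let $J$ be a uniformly random $\ell$-element subset of $[m]$, and let $\Delta=\frac m\ell\sum_{i\in J}\delta_{S_i}-\sum_{i\le m}\delta_{S_i}$. For fixed $S$ this is $v$-subgaussian, by Fact \ref{fact:hoeffding}. The measure $S+\Delta$ does not involve the $m-\ell$ records in $[m]\setminus J$. Multiply \eqref{eq:dom} by $\prod_{i\le m}q(S_i)$, bound the factors with $i\in J$ by $1$, and average over $S\sim\cP^n$:
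\[
\E_S\Big[L_\pi(S)\prod_{i\le m}q(S_i)\Big]\le\Lambda\,q(\cP)^{m-\ell}\,\E_{S,J}L^v_\pi(S+\Delta).
\]
Since $L_\pi$ is symmetric, the product on the left can be replaced by the expected product of $m$ values of $q$ drawn from $S$ without replacement. Given the earlier draws, each has mean at least $(q(S)-m/n)_+$. So the expected product is at least $(q(S)-m/n)_+^m$. Divide by $q(\cP)^{m-\ell}$ and integrate over $\pi$ to get the first bound.

\emph{Insertion.} Let $\Delta=\sum_{i\le m}\delta_{X_i}-\frac m\ell\sum_{i\le\ell}\delta_{Y_i}$, where all the $X_i$ and $Y_i$ are drawn independently from the distribution $q(x)\cP(x)/q(\cP)$. By Fact \ref{fact:hoeffding} this is subgaussian with parameter $(m+m^2/\ell)/4\le v$. Rewrite \eqref{eq:dom} as an expectation over $X\sim\cP^m$ and $Y\sim\cP^\ell$, and bound each $q(Y_i)$ by $1$:
\[
q(\cP)^{m+\ell}L_\pi(S)\le\Lambda\,\E_{X\sim\cP^m,\,Y\sim\cP^\ell}\Big[L^v_\pi(S+\Delta)\prod_{i\le m}q(X_i)\Big].
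\]
Let $\bar q$ be the average of $q$ over the $n+m$ records of $(S,X)$. Then $\bar q\le q(S)+m/n$, and so
\[
\E_S\left[L_\pi(S)\frac{q(\cP)^{m+\ell}}{(q(S)+m/n)^m}\right]\le\Lambda\,\E_{S,X,Y}\left[L^v_\pi(S+\Delta)\,\frac{\prod_{i\le m}q(X_i)}{\bar q^{\,m}}\right].
\]
Both $S+\Delta$ and $\bar q$ are symmetric in the $n+m$ i.i.d.\ records of $(S,X)$. We may therefore replace the product by its average over all $m$-element subsets of these records. By Maclaurin's inequality that average is at most $\bar q^{\,m}$. The right side is thus at most $\Lambda\,\E_{S,X,Y}L^v_\pi(S+\Delta)$. The law of $(S,X,Y)$ no longer depends on $\pi$, so this integrates over $\pi$ to $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $\theta\in(0,1/2]$, and apply the lemma to $q'=\theta+(1-\theta)q$. By Markov's inequality and $q'(\cP)\ge\theta$, with probability at least $1-\beta$ we have both $q'(S)-m/n\le e^\eta q'(\cP)$ and $q'(\cP)\le e^\eta(q'(S)+m/n)$, where
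\[
\eta=\frac{\rho m}{2\ell}+\frac\ell m\log\frac1\theta+\frac{\log(2e/\beta)}m .
\]
If $\eta\le1$, these give $|q'(S)-q'(\cP)|\le2\eta\,q'(S)+3m/n$, and therefore
\begin{equation}\label{eq:twosided}
|q(S)-q(\cP)|\le4\eta\,(q(S)+\theta)+6m/n .
\end{equation}

For the first part let $t=\sqrt\rho+\sqrt{\log(2e/\beta)/n}$. We may assume $t\le1/4$. Take $\theta=1/2$, $m=\lceil tn\rceil$ and $\ell=\lceil t^2n\rceil$. Since $t^2n\ge1$, rounding at most doubles these values. Hence $\eta\le4t$, and \eqref{eq:twosided} is at most $36t$.

For the second part take $\theta=\gamma$, $m=\lfloor\gamma n/12\rfloor$ and $\ell=\lfloor\epsilon m/(12\log(1/\gamma))\rfloor$. The hypothesis on $n$ gives $\ell\ge1$, so rounding at most halves these values. Each of the three terms of $\eta$ is then at most $\epsilon/12$. So \eqref{eq:twosided} is at most $\epsilon(q(S)+\gamma)+\gamma/2\le\epsilon\,q(S)+\gamma$.
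\end{proof}

\section{Applications: The Cost of Confidence}\label{sec:apps}
\subsection{Adding Noise}
We begin with a concrete bound for the Gaussian mechanism.

\begin{corollary}\label{cor:concrete}
For all $\alpha_1,\alpha_2>0$, the Gaussian mechanism is $(\alpha_1+\alpha_2,\beta)$-accurate for $k$ queries, where
\[
\beta=2k\exp\left(-2n\Big(\alpha_1-\sqrt{\rho(1+4\alpha_1^2)/8}\Big)_+^2\right)+k\cdot\mathrm{erfc}\left(\frac{\alpha_2}{\sqrt2\,\sigma}\right).
\]
\end{corollary}
\begin{proof}
The second term bounds the probability that some noise variable exceeds $\alpha_2$ in absolute value. For the first term, fix $j$ and a sign, and consider the first $j-1$ rounds, which determine $q_j$. Let $A_\pi$ be the set of datasets with $\pm(q_j(S)-q_j(\cP))\ge\alpha_1$ and $|q_h(S)-q_h(\cP)|<\alpha_1$ for all $h<j$. An empirical variance is at most $1/4$, so on $A_\pi$ we have $\frac1n\sum_i(q_h(S_i)-q_h(\cP))^2\le1/4+\alpha_1^2$ for each $h<j$. Apply the second part of Theorem \ref{thm:gauss} with $R=2n\alpha_1^2$ and $T=\rho n(1/4+\alpha_1^2)$, and sum over $j$ and the sign.
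\end{proof}
The example in the introduction is $n=10^5$, $k=25{,}000$, $\sigma=0.0095$, $\alpha_1=0.052$ and $\alpha_2=0.048$.

When $\beta$ is very small, the second term is the obstacle: the noise itself may be large. We remove it with bounded noise. Let $g(z)=\frac{15}{16}(1-z^2)_+^2$, a probability density on $[-1,1]$. The following calculation is carried out in Appendix \ref{app:bounded}.

\begin{lemma}\label{lem:bounded}
For every $u>0$ there is a probability density $g_u$ on $\R$ such that $\log g(z)\le\E\log g_u(z-Z)+Cu^2$ for every $z$ and every random variable $Z$ satisfying $\E e^{\lambda Z}\le e^{\lambda^2u^2/2}$ for all $\lambda$.
\end{lemma}

\begin{theorem}\label{thm:bounded}
Let $\alpha,\beta\in(0,1/2)$. The mechanism that answers $a_j=q_j(S)+\frac\alpha2\xi_j$, with $\xi_j\sim g$ independent, is $(\alpha,\beta)$-accurate for $k$ queries whenever
\[
n\ge C\cdot\frac{\sqrt k+\log(1/\beta)}{\alpha^2}.
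\]
\end{theorem}
\begin{proof}
Given $v$, let $L^v_\pi(\mu)$ be the likelihood of the mechanism that answers $\mu[q_j]/n+\frac\alpha2\xi_j$ with $\xi_j\sim g_u$, where $u^2=4v/(n\alpha)^2$. Apply Lemma \ref{lem:bounded} to each answer with $Z=2\Delta[q_j]/(n\alpha)$, and sum over $j$. This shows that the interaction is $Ck/(n\alpha)^2$-smooth. By the first part of Theorem \ref{thm:smooth} and a union bound, with probability at least $1-\beta$,
\[
\max_j|q_j(S)-q_j(\cP)|\le C\left(\frac{\sqrt k}{n\alpha}+\sqrt{\frac{\log(2k/\beta)}n}\right)\le\frac\alpha2 .
\]
The noise never exceeds $\alpha/2$.
\end{proof}

For small $\alpha$ and $\beta$, estimating the bias of one coin already takes $\Omega(\log(1/\beta)/\alpha^2)$ samples. Together with \citep{SU15}, this shows that the sample complexity at any small constant accuracy is $\Theta(\sqrt k+\log(1/\beta))$. Together with \citep{NSSSU}, it shows that Theorem \ref{thm:bounded} is optimal in all three parameters among sample accurate mechanisms.

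\subsection{A Nearly Optimal Mechanism}\label{sec:optimal}
A mechanism that need not be sample accurate can do better in $\alpha$.

\begin{theorem}\label{thm:optimal}
For all $k\ge1$ and $\alpha,\beta\in(0,1/2)$, there is a mechanism that is $(\alpha,\beta)$-accurate for $k$ queries and uses
\[
n\le C\left(\frac{\sqrt k}\alpha+\frac1{\alpha^2}\right)\log^7\frac k\alpha\;+\;C\,\frac{\log(1/\beta)}{\alpha^2}
\]
samples. It evaluates queries only on its sample, and uses $\mathrm{poly}(n,k)$ arithmetic operations.
\end{theorem}

The mechanism keeps a chain of independent samples $S^0,\dots,S^D$. The last one answers every query, and may become badly biased. The first is consulted so lightly that it stays accurate. Each sample carries weights, which are corrected whenever two neighbors in the chain disagree. All access to the data goes through the following primitive.

Fix $\tau>0$ and an integer $K\ge2$. On a real input $x$, the procedure $\Test(x)$ is \emph{positive} if $x>\tau$ and \emph{negative} if $x<-\tau$. Otherwise it is positive with probability $e^u/(1+e^u)$, where $u=(x/\tau)\log K$. Only positive outcomes cost anything.

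\begin{lemma}\label{lem:tests}
Suppose a transcript consists of the outcomes of at most $K$ calls $\Test(c\pm f(S))$, where $c\in\R$, the sign, the function $f:\cX\to[0,2]$ and the decision to stop are determined by the earlier outcomes. Suppose that in every transcript at most $M$ calls with $f\not\equiv0$ are positive. Then the interaction is $\rho$-smooth for $\rho=2M\log^2K/(n\tau)^2$.
\end{lemma}
\begin{proof}
For a given call, write $u(\mu)=(c\pm\mu[f]/n)(\log K)/\tau$ and $u=u(S)$. Let $b=1$ if the outcome is positive and $b=0$ otherwise. The probability of the outcome is at most $(1+1/K)\,e^{bu}/(1+e^u)$.

Let $\kappa=2v\log^2K/(n\tau)^2$. Define $L^v(\mu)$ by making each call with $f\not\equiv0$ positive with odds $e^{u(\mu)-\kappa}$, and leaving the other calls unchanged. If $\Delta$ is $v$-subgaussian, then $Z=u(S+\Delta)-u$ satisfies $\E Z=0$ and $\E e^Z\le e^\kappa$, because $f/2$ is a linear query. By concavity of the logarithm,
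\[
\E\big[b(u+Z-\kappa)-\log(1+e^{u+Z-\kappa})\big]\ge bu-\log(1+e^u)-b\kappa .
\]
Summing over the calls gives $\log L_\pi(S)\le\E\log L^v_\pi(S+\Delta)+M\kappa+K\log(1+1/K)$, and the last term is at most $1$.
\end{proof}

\paragraph{The Mechanism}
Let $\alpha_0=\alpha/6$ and $D=\lfloor\log_2(1/(2\alpha_0))\rfloor$. For $d=0,\dots,D$ put
\[
\epsilon_d=2^d\alpha_0,\qquad\tau_d=\frac{\alpha_0}{(d+1)^2},\qquad\gamma_d=\frac{\tau_d}{40},\qquad\lambda_d=\frac{\tau_d}{2\epsilon_d^2}.
\]
Note that $1/4<\epsilon_D\le1/2$. All tests use $\tau=\tau_D$ and $K=\lceil Ck/\alpha^3\rceil$. Split the data into disjoint samples $S^d$, whose sizes $n_d$ are chosen below. The mechanism maintains functions $F_d:\cX\to\R$ and a counter $N$, all initially zero. With $\clip$ denoting projection onto $[-1,1]$, the current weights and estimates are
\[
w_d(x)=1+\epsilon_d\,\clip(\epsilon_dF_d(x)),\qquad e_d=(w_d\cdot q)(S^d).
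\]
On receiving a query $q$, the mechanism does the following.
\begin{enumerate}
\item For each $d\in\{1,\dots,D\}$ and $s\in\{-1,1\}$ in turn, call $\Test(s(e_{d-1}-e_d)-2\tau_d)$. On a positive outcome, make an \emph{update of type $d$}:
\[
F_d\leftarrow F_d+s\lambda_dq,\qquad F_{d-1}\leftarrow F_{d-1}-s\lambda_dq,\qquad N\leftarrow N+\lambda_d\tau_d .
\]
Then abort if $N>2(D+1)$, and otherwise restart Step 1.
\item Once a whole pass is negative, call $\Test(t-e_D)$ for $t=0,\tau,2\tau,\dots$ up to $2$. Stop at the first positive outcome and answer $t$. (If there is none, answer $2$.)
\end{enumerate}
Only the values of $F_d$ on $S^d$ need to be stored.

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
We take as the transcript the sequence of all test outcomes. It determines the answers, the queries, and the functions $F_d$ and $w_d$ on all of $\cX$.

\emph{Each sample generalizes.} An update of type $d$ adds $\tau_d^2/2\epsilon_d^2$ to $N$. Because of the abort rule, every transcript contains at most $4(D+1)\epsilon_d^2/\tau_d^2+1$ such updates. There are thus at most $CD/\tau^2$ updates in total, and at most $K$ calls. The sample $S^d$ enters only the tests for updates of types $d$ and $d+1$ and, if $d=D$, those of Step 2. So it enters at most
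\[
M_d=CD\epsilon_d^2/\tau^2+k\cdot\mathbf 1[d=D]
\]
positive calls. Condition on all the other samples. Since $0\le w_dq\le2$, Lemma \ref{lem:tests} shows that the interaction is $2M_d\log^2K/(n_d\tau)^2$-smooth as a function of $S^d$. Let $\beta'=\beta/(k+2D+2)$ and
\[
n_d=\left\lceil C\log K\sqrt{\log(1/\gamma_d)}\left(\frac{\sqrt D}{\tau^2}+\frac{\sqrt k}\tau\mathbf 1[d=D]\right)+\frac{C\log(1/(\gamma_d\beta'))}{\epsilon_d\gamma_d}\right\rceil .
\]
Then the second part of Theorem \ref{thm:smooth} applies to $S^d$ with parameters $(\epsilon_d,\gamma_d,\beta')$. We have $1/\tau=O(D^2/\alpha)$ and
\[
\sum_d\frac1{\epsilon_d\gamma_d}=\frac{40}{\alpha_0^2}\sum_d\frac{(d+1)^2}{2^d}=O(1/\alpha^2).
\]
So $\sum_dn_d$ obeys the stated bound.

From now on $F_d$ and $N$ denote their values when the interaction ends, by aborting or otherwise. Let $N_d$ be the sum of the step sizes of all updates applied to $F_d$, so that $|F_d|\le N_d$. For each $d$ with $N_d>0$, apply Theorem \ref{thm:smooth} on $S^d$ to the queries $(F_d)_+/N_d$ and $(-F_d)_+/N_d$. Apply it also on $S^0$ to each $q_j$. (A query that is undefined on some transcript is taken to be zero there.) With probability at least $1-\beta$ we obtain, for all $d$ and $j$,
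\begin{align}
F_d(S^d)+\epsilon_d|F_d|(S^d)&\ge F_d(\cP)-2\gamma_dN_d,\label{eq:witness}\\
|q_j(S^0)-q_j(\cP)|&\le\epsilon_0+\gamma_0\le2\alpha_0.\label{eq:clean}
\end{align}
The rest of the proof is deterministic.

\emph{The mechanism does not abort.} Let $H(u)=\int_0^u\clip(t)\,dt$. Then $H(u)\ge|u|-1/2$, and $H'$ is $1$-Lipschitz. Consider the potential
\[
\Psi=\sum_{d=0}^D\big(F_d+H(\epsilon_dF_d)\big)(S^d),
\]
which starts at zero. The derivative of $F\mapsto F+H(\epsilon_dF)$ at $F_d(x)$ is $w_d(x)$. An update of type $d$ occurs only when $s(e_{d-1}-e_d)\ge2\tau_d-\tau\ge\tau_d$. It therefore changes $\Psi$ by at most
\[
s\lambda_d(e_d-e_{d-1})+\tfrac12(\epsilon_d^2+\epsilon_{d-1}^2)\lambda_d^2\le-\lambda_d\tau_d+\epsilon_d^2\lambda_d^2=-\tfrac12\lambda_d\tau_d .
\]
Hence $\Psi\le-N/2$ at the end.

On the other hand, every update preserves the identity $\sum_dF_d\equiv0$, so $\sum_dF_d(\cP)=0$. An update of type $d$ contributes $\lambda_d(\gamma_{d-1}+\gamma_d)\le\lambda_d\tau_d/8$ to $\sum_d\gamma_dN_d$, because $\tau_{d-1}\le4\tau_d$. Summing \eqref{eq:witness} over $d$ now gives
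\[
\Psi\ge-\frac{D+1}2-2\sum_d\gamma_dN_d\ge-\frac{D+1}2-\frac N4 .
\]
The two bounds on $\Psi$ imply $N\le2(D+1)$, so there was no abort.

\emph{The answers are accurate.} When Step 2 begins, $|e_{d-1}-e_d|\le3\tau_d$ for every $d\ge1$. Since $0\le e_D\le3/2$, some test in Step 2 is positive, and the answer is within $2\tau$ of $e_D$. Also $|e_0-q_j(S^0)|\le\epsilon_0=\alpha_0$. With \eqref{eq:clean},
\[
|a_j-q_j(\cP)|\le2\tau+3\sum_{d\ge1}\tau_d+\alpha_0+2\alpha_0\le6\alpha_0=\alpha.\qedhere
\]
\end{proof}

\subsection{Leaks}
In practice the mechanism is seldom the analyst's only source of information about a dataset. Say that an analyst has \emph{$b$ bits of leakage} if, before or during the interaction, she receives a total of $b$ bits that depend arbitrarily on the dataset, the history and the mechanism's coins. For general approximately private mechanisms a short leak can be fatal \citep{RRST}. For ours it has an additive cost.

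\begin{corollary}\label{cor:leak}
Theorems \ref{thm:bounded} and \ref{thm:optimal} hold against analysts with $b$ bits of leakage, with $b+\log(1/\beta)$ in place of $\log(1/\beta)$. In particular, at any constant accuracy, $n$ samples suffice for $\Omega(n^2)$ queries, $\Omega(n)$ bits of leakage and failure probability $e^{-\Omega(n)}$ simultaneously.
\end{corollary}
\begin{proof}
An ordinary analyst can simulate the leak with $b$ fair coins. For any fixed dataset and any fixed values of all other coins, the simulation reproduces the leaky interaction with probability $2^{-b}$. So an $(\alpha,2^{-b}\beta)$-accurate mechanism fails against the leaky analyst with probability at most $\beta$.
\end{proof}

\section{Discussion}
For statistical queries, confidence costs no more under adaptivity than without it, up to a constant factor. The factor $\sqrt{\log(1/\delta)}$ in advanced composition is needed to protect an individual record. Generalization concerns all the records at once, and for linear queries their exposures cannot conspire. This distinction is invisible to privacy parameters, but it shows up directly in the likelihood, and hence in the posterior.

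Two questions remain. First, Theorem \ref{thm:optimal} loses logarithmic factors in $k/\alpha$, and we have not tried to make its constants practical. Second, Appendix \ref{app:nonlinear} shows that the Gaussian mechanism has no Chernoff bound when it \emph{answers} low sensitivity queries, but it does not rule out other mechanisms. We do not know whether $O(\sqrt k+\log(1/\beta))$ samples suffice for $k$ such queries at constant accuracy.

\appendix
\section{Low Sensitivity Queries}\label{app:nonlinear}
Theorem \ref{thm:gauss} allows any analysis to be \emph{selected}, but the queries that are \emph{answered} must be linear. For uniform $S\in\{0,1\}^n$ and $\rho<\log2$, it bounds the probability of guessing $S$ by $\exp(-n(\sqrt{\log2}-\sqrt\rho)^2)$. The privacy guarantee of the Gaussian mechanism is the same for $(1/n)$-sensitive queries. Nevertheless this conclusion fails for them.

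\begin{theorem}\label{thm:nonlinear}
Let $n\ge2$, let $0<\rho\le1$, and let $S$ be uniform on $\{0,1\}^n$. There is an analyst who asks the Gaussian mechanism with $\sigma=1$ at most $2\rho n^2$ queries, each $(1/n)$-sensitive with values in $[0,1]$, and then outputs $S$ with probability at least $\exp(-C\log^2n/\rho)$.
\end{theorem}
\begin{proof}
Let $\ell=\log(n+1)$. A Hamming ball of radius $d$ has at most $e^{d\ell}$ points. So greedy coloring gives a map $h_d$ on $\{0,1\}^n$, with at most $e^{d\ell}$ colors, under which distinct points of the same color are more than $d$ apart. For $d\ge n$ this map is injective.

Suppose the analyst knows $h_d(S)$ for some $d<n$. We claim that she can learn $h_{2d}(S)$ with $k_d=\lceil128n^2\ell/d\rceil$ queries. Assign to each color of $h_{2d}$ a word in $\{0,1\}^{k_d}$, so that any two words differ in at least $k_d/4$ places. Random words have this property with positive probability, since $e^{4d\ell}e^{-k_d/8}<1$. On the known color class of $h_d$, let $q_j(x)$ be $d/n$ times the $j$th bit of the word assigned to $h_{2d}(x)$. This function is $(1/n)$-Lipschitz on the class, so it extends to a $(1/n)$-sensitive function from $\{0,1\}^n$ to $[0,1]$.

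The noiseless answer vectors for different colors are at squared distance at least $(d/n)^2k_d/4\ge32d\ell$. The observed answers are therefore closer to a given wrong vector than to the right one with probability at most $e^{-4d\ell}$. By a union bound, decoding to the nearest vector fails with probability at most $e^{-2d\ell}$.

The analyst guesses $h_{d_0}(S)$ for $d_0=\lceil256\ell/\rho\rceil$, and is right with probability at least $e^{-d_0\ell}$. She then doubles $d$ until $d\ge n$. Given a correct guess, all stages succeed with probability at least $1-\sum_{d\ge1}e^{-2d\ell}\ge1/2$. The total number of queries is at most $512n^2\ell/d_0\le2\rho n^2$.
\end{proof}

An analyst who knows $S$ can name a $(1/n)$-sensitive query with generalization error $1/2$: the fraction of coordinates in which a dataset agrees with $S$.

\section{Details from Section \ref{sec:apps}}\label{app:bounded}
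\begin{proof}[Proof of Lemma \ref{lem:bounded}]
We may assume $|z|<1$, since otherwise $g(z)=0$. If $u\ge1$, let $g_u$ be the standard normal density. Then $\E\log g_u(z-Z)\ge-Cu^2$, while $\log g(z)\le0$.

Now let $u<1$. Put $U=Au$ for a large absolute constant $A$, and define
\[
\psi(t)=\tfrac12\Big(t+\sqrt{t^2+4U^2}\Big),\qquad I=\int\psi(1+u^2-z^2)^2\,dz,\qquad g_u(z)=\frac{\psi(1+u^2-z^2)^2}I .
\]
The identity $\psi(t)(\psi(t)-t)=U^2$ gives $\psi(t)^2\le t_+^2+2U^2$ for all $t$, and $\psi(t)\le U^2/|t|$ for $t<0$. Using the first bound for $|z|\le2$ and the second for $|z|>2$, we get $I\le\frac{16}{15}(1+Cu^2)$, where $C$ depends only on $A$.

Write $h=\log\psi$, $w=1-z^2$ and $W=2zZ-Z^2+u^2$, so that $1+u^2-(z-Z)^2=w+W$. Given the bound on $I$, it suffices to show that $\E h(w+W)\ge\log w$. The hypothesis on $Z$ gives $\E W\ge0$ and $\E|W|^3\le(C_1u)^3$ for an absolute constant $C_1$. We have $h'(t)=(t^2+4U^2)^{-1/2}\in(0,1/(2U)]$ and $|h''(t)|\le1/t^2$. Since $\psi(w)\le w+U$,
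\[
h(w)-\log w=\log\Big(1+\frac{U^2}{w\,\psi(w)}\Big)\ge\frac13\min\Big\{1,\frac{U^2}{w^2}\Big\}.
\]
It remains to check that $h(w)-\E h(w+W)$ is at most the right side.

If $w\le U$, the bound on $h'$ gives $h(w)-\E h(w+W)\le C_1u/(2U)$, which is at most $1/3$ for large $A$. If $w>U$, we use
\[
h(w+W)\ge h(w)+h'(w)W-\frac{2W^2}{w^2}-\frac{2|W|^3}{Uw^2}.
\]
For $|W|\le w/2$ this follows from Taylor's theorem. For $|W|>w/2$ it holds because the error of the linear approximation is at most $|W|/(2U)$. Taking expectations gives
\[
h(w)-\E h(w+W)\le\frac{2C_1^2u^2+2C_1^3u^2/A}{w^2}\le\frac{U^2}{3w^2}
\]
for large $A$, which completes the proof.
\end{proof}

\end{document}
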